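# What noisy pairwise comparisons learn in LQG control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can be tuned without measuring its cost, by running two candidates and asking which run was better. When the runs see independent disturbances, the candidate that wins more often need not have the smaller expected cost. We determine how much the comparison-based gradient method of Wang, Wang and Johansson loses in finite-horizon LQG control. If each side of a comparison is the total cost of $m\ge2$ rollouts, the method converges almost surely to a unique controller, from any initial point in any linear class of disturbance-feedback controllers. The worst-case ratio of its cost to the optimal cost is exactly $1+\frac1{4m(m-1)}$, which is $9/8$ for two rollouts. With one rollout, the worst-case ratio is $(\frac18+o(1))\log n$, where $n$ is the noise dimension. In centralized control, however, every rest point is within a factor $3/2$ of optimal even with one rollout.

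## 1. Introduction

Preference feedback is attractive in control because an operator can often rank two closed-loop responses without being able to write down cost weights. On a physical plant, the two responses come from separate experiments with different disturbances. The feedback therefore reveals a winning probability, whereas the design objective is an expected cost.

Comparison-based descent has been analyzed for deterministic objectives (Tang et al., 2024) and under several models of response error (El Bakkali et al., 2026; Chayti et al., 2026). For stochastic objectives, Lobanov et al. (2024) and Chen et al. (2026) evaluate both candidates on the same sample. The latter work shows that a smooth response model reveals a multiple of the gradient, while exact comparisons may not identify even its direction. Related mismatches are known in other areas. Repeated comparisons can order medians rather than means (Morinaga and Akimoto, 2024), and Gölz et al. (2025) quantify the utility lost by alignment methods under heterogeneous Bradley–Terry preferences.

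The closest work is Wang et al. (2025), which compares two *independent* evaluations. Under uniform smoothness and variance bounds, it bounds the average gradient norm up to nonvanishing noise terms. It also reports a scalar LQG simulation in which the learned gain approaches the Riccati gain. LQG costs do not generally satisfy those uniform bounds, and the results above neither identify the limit nor bound its cost. This leaves a basic question: which controller does the method learn, and how far from optimal can it be?

In this paper, we answer this question for zero-mean LQG problems over linear classes of disturbance-feedback controllers. We show that the mean update is an LQG gradient computed with a distorted noise covariance. If $m$ rollouts are pooled on each side, the distortion removes exactly $1/m$ from the trace of the normalized covariance. For $m\ge2$, the update is also a positive multiple of a strongly monotone map, which yields global convergence. We obtain the exact worst-case cost ratio for every $m\ge2$ and its leading term for $m=1$. For centralized control, causality gives a universal bound for $m=1$ as well.

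Section 2 formulates the problem. Section 3 proves the convergence and performance results. Section 4 shows that the Riccati gain is missed already in a scalar system, and Section 5 concludes.

**Notations:** For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|X\|$ is the Frobenius norm. The operator norm is $\|X\|_{\rm op}$. We write $\nabla_1$ for the gradient in the first argument and $\log_+=\max\{\log,0\}$.

## 2. Problem statement

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad 0\le k<N,$$
with cost $\sum_{k\le N}x_k^\top Q_kx_k+\sum_{k<N}u_k^\top R_ku_k$, where $Q_k,R_k\succeq0$. This includes discounted costs. The vector $(x_0,w,v)$ is a linear function of $\xi\sim\mathcal N(0,I_n)$.

We use the standard disturbance-feedback, or purified-output, parametrization (Ben-Tal et al., 2006). Stacking over time gives $y=\bar y+P_{22}u$, where $\bar y=P_{21}\xi$ is the output under zero input and $P_{22}$ is strictly block lower triangular. Let $u=\Theta(\theta)\bar y$, where $\Theta(\theta)$ is block lower triangular and linear in $\theta\in\mathbb R^d$. The cost of one rollout and its mean are
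$$f(\theta,\xi)=\|H(\theta)\xi\|^2,\quad J(\theta)=\|H(\theta)\|^2,\quad H(\theta)=P_{11}+P_{12}\Theta(\theta)P_{21}, \tag{1}$$
for fixed matrices $P_{11},P_{12}$. Let $\mathcal L$ be the linear part of $H$, with adjoint $\mathcal L^*$.

The problem is *centralized* if $\Theta(\theta)$ ranges over all block lower triangular matrices. Smaller classes describe shared parameters or decentralized controllers.

**Assumption 1.** The map $\mathcal L$ is injective, and $J^*:=\min_\theta J(\theta)>0$.

Fix an integer $m\ge1$. A query $(\theta',\theta)$ returns only
$$\operatorname{sgn}\Big(\sum_{l=1}^m f(\theta',\xi_l)-\sum_{l=1}^m f(\theta,\zeta_l)\Big), \tag{2}$$
where all $\xi_l,\zeta_l$ are fresh independent copies of $\xi$. The oracle of Wang et al. (2025) is the case $m=1$.

For nonzero matrices $S,H$, define
$$\Phi(S,H)=\mathbb E\operatorname{sgn}\Big(\sum_l\|S\xi_l\|^2-\sum_l\|H\zeta_l\|^2\Big),\qquad \psi(\theta)=\mathcal L^*\nabla_1\Phi(H(\theta),H(\theta)).$$
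Up to a factor of two, $\psi$ is the analogue for (2) of the comparison gradient of Chen et al. (2026). We call $\theta$ a *rest point* if $\psi(\theta)=0$. Our goal is to establish convergence to a rest point and to determine how large $J(\theta)/J^*$ can be there.

Computing $\bar y$ requires the plant matrices, but neither the cost weights nor the noise covariances. The model-free parametrization $u=Ky$, with $K$ block lower triangular, is related to it by the diffeomorphism $\Theta=K(I-P_{22}K)^{-1}$. By the chain rule, the two parametrizations have the same rest points.

## 3. Main results

### 3.1 Algorithm

We study the method of Wang et al. (2025) with the feedback (2).

> **Algorithm 1.** Given $\theta_1$, repeat for $t=1,2,\dots$:
> 1. Sample $p_t$ uniformly from the unit sphere of $\mathbb R^d$.
> 2. Query $(\theta_t+\delta_tp_t,\theta_t)$ and receive $o_t\in\{-1,1\}$.
> 3. Set $\hat g_t=(d/\delta_t)o_tp_t$ and $\theta_{t+1}=\theta_t-\eta_t\hat g_t$.

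Unless stated otherwise, the positive deterministic parameters satisfy
$$\delta_t\to0,\qquad \sum_t\eta_t=\infty,\qquad \sum_t\big(\eta_t\delta_t^2+\eta_t^2/\delta_t^2\big)<\infty. \tag{3}$$
One choice is $\eta_t=1/t$ and $\delta_t=t^{-1/4}$.

We first compute the mean update. Pad $H\neq0$ with zeros so that it is square. Let $s_1\ge s_2\ge\cdots$ be its singular values, and let $\lambda_i=s_i^2$ be the eigenvalues of $M=H^\top H$. For $\tau>0$, put
$$W(\tau)=\prod_i(1+\tau^2\lambda_i^2)^{-m/2},\qquad b_i(\tau)=\frac{\tau^2\lambda_i^2}{1+\tau^2\lambda_i^2}.$$
When $m\operatorname{rank}H\ge2$, let $\nu$ be the probability measure with density proportional to $W$, and define
$$\beta_i=\mathbb E_\nu b_i,\qquad \omega_i=1-\beta_i,\qquad \Omega=\mathbb E_\nu(I+\tau^2M^2)^{-1},\qquad G(H)=H\Omega .$$
The eigenvalues of $\Omega$ are $\omega_1\le\omega_2\le\cdots$, and they do not change when $H$ is rescaled. With $\Omega$ held fixed, $2\mathcal L^*G$ is the gradient of the expected cost under noise covariance $\Omega$.

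**Lemma 1.** *The gradient $\nabla_1\Phi$ is continuous on pairs of nonzero matrices. For $m\ge2$, so is $\nabla_1^2\Phi$. If $m\operatorname{rank}H\ge2$, then*
$$\nabla_1\Phi(H,H)=\alpha(H)G(H),\qquad \alpha(H)\ge\frac{\sqrt{2m/\pi}}{\|H\|^2}, \tag{4}$$
$$\sum_i\beta_i=\frac1m. \tag{5}$$
*Moreover, $\gamma_{ij}:=m\operatorname{Cov}_\nu(b_i,b_j)\ge0$, and for $i\ne j$,*
$$\frac{\partial\beta_i}{\partial\log\lambda_j}=-\gamma_{ij},\qquad \frac{\partial\beta_j}{\partial\log\lambda_j}=r_j:=\sum_{i\ne j}\gamma_{ij}=2\mathbb E_\nu[b_j(1-b_j)]-\gamma_{jj}. \tag{6}$$

*Proof.* The characteristic function of $\frac12\sum_l\|S\xi_l\|^2$ is $\phi_S(\tau)=\det(I-\mathrm i\tau S^\top S)^{-m/2}$. The inversion formula of Gil-Pelaez (1951) gives
$$\Phi(S,H)=\frac2\pi\int_0^\infty\operatorname{Im}(\phi_S\overline{\phi_H})\,\frac{d\tau}\tau .$$
With $\mathcal R=(I-\mathrm i\tau S^\top S)^{-1}$, differentiation yields
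$$\nabla_1\Phi(S,H)=\frac{2m}\pi\int_0^\infty\operatorname{Re}\big(\phi_S\overline{\phi_H}\,S\mathcal R\big)\,d\tau. \tag{7}$$
To justify this, note that $\|\mathcal R\|_{\rm op}$, $\tau\|S\mathcal R\|_{\rm op}^2$ and $\tau\|S\mathcal RS^\top\|_{\rm op}$ are at most one. Locally uniformly in $(S,H)$, the integrand in (7) is therefore $\mathcal O((1+\tau)^{-m-1/2})$, and its derivative in $S$ is $\mathcal O((1+\tau)^{-m})$. This also proves both regularity claims.

Setting $S=H$ gives (4) with $\alpha=\frac{2m}\pi\int W$, where the lower bound is from $W\ge e^{-m\tau^2\|H\|^4/2}$. Integrating $(\tau W)'=W(1-m\sum_ib_i)$ gives (5).

Each $b_i$ is nondecreasing in $\tau$, so $\gamma_{ij}\ge0$. The derivatives of $\log W$ and $b_j$ in $\log\lambda_j$ are $-mb_j$ and $2b_j(1-b_j)$. These give the derivatives in (6). The two expressions for $r_j$ agree by scale invariance. ∎

If $m=1$ and $H$ has rank one, (7) shows that $\nabla_1\Phi(H,H)$ is a positive multiple of $H$. Such a rest point minimizes $J$, so we omit this case when proving upper bounds.

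By the divergence theorem, as in Flaxman et al. (2005),
$$\mathbb E[\hat g_t\mid\theta_t]=\mathcal L^*\,\mathbb E_p\nabla_1\Phi\big(H(\theta_t+\delta_tp),H(\theta_t)\big),$$
where $p$ is uniform in the unit ball. Since $\Phi(cS,cH)=\Phi(S,H)$, we can apply Lemma 1 on the compact set $\{\|H\|=1,\ \|S-H\|\le\frac12\}$. As $\delta_t\to0$, this gives, uniformly in $\theta_t$,
$$\big\|\mathbb E[\hat g_t\mid\theta_t]-\psi(\theta_t)\big\|=\begin{cases}o(1)/\sqrt{J(\theta_t)},&m=1,\\ \mathcal O(\delta_t)/J(\theta_t),&m\ge2.\end{cases} \tag{8}$$
The martingale $\sum_t\eta_t(\hat g_t-\mathbb E[\hat g_t\mid\theta_t])$ converges by (3). Hence, almost surely, if the iterates converge then their limit is a rest point.

### 3.2 Convergence analysis

The covariance $\Omega$ changes with the controller, so the usual descent argument for $J$ is unavailable. The next inequality replaces it.

**Lemma 2.** *If $m\ge2$, then for all nonzero $H,S$,*
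$$\langle G(H)-G(S),H-S\rangle\ge\tfrac1{24}\|H-S\|^2 .$$

*Proof.* We first treat the vector map $g_i(s)=s_i\omega_i$ at a point with $s_1\ge s_2\ge\dots>0$. By (6), the quadratic form of its Jacobian is
$$\sum_j(\omega_j-2r_j)h_j^2+2\sum_{i<j}\gamma_{ij}\Big(\frac{s_i}{s_j}+\frac{s_j}{s_i}\Big)h_ih_j .$$
For $i<j$, put $\ell_{ij}=\lambda_i/\lambda_j\ge1$. Young's inequality gives
$$2\Big(\frac{s_i}{s_j}+\frac{s_j}{s_i}\Big)|h_ih_j|\le2h_i^2+\Big(2+\frac{(\ell_{ij}-1)^2}{2\ell_{ij}}\Big)h_j^2 .$$
The quadratic form is therefore at least
$$\sum_j(\omega_j-4r_j-e_j)h_j^2,\qquad e_j=\sum_{i<j}\gamma_{ij}\frac{(\ell_{ij}-1)^2}{2\ell_{ij}}. \tag{9}$$
We bound $e_j$ and $r_j$ in terms of $\beta_j$ alone.

*Step 1: the bound on $e_j$.* Fix $i<j$, and write $\ell=\ell_{ij}$ and $L=\beta_i/\beta_j$. We claim that $\ell\le L$. Rescale so that $\lambda_i\lambda_j=1$, and put $q(\tau)=(1+\tau^2\lambda_i^2)(1+\tau^2\lambda_j^2)$. Then
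$$\frac{\beta_i}{\lambda_i}-\frac{\beta_j}{\lambda_j}=\frac{\lambda_i-\lambda_j}{\int W}\int_0^\infty\frac{\tau^2(1-\tau^2)}{q^2}\,(qW)\,d\tau. \tag{10}$$
The fraction in the integrand has integral zero, by the substitution $\tau\mapsto1/\tau$. It is positive for $\tau<1$ and negative for $\tau>1$. Since $m\ge2$, the factor $qW$ is nonincreasing. Thus (10) is nonnegative, which proves the claim.

For $\ell>1$, the identity $(\ell^2-1)b_ib_j=\ell^2b_j-b_i$ and the bound $\beta_i\ge\ell\beta_j$ give
$$\gamma_{ij}\le m\,\mathbb E_\nu[b_ib_j]\le m\beta_j\frac{\ell}{\ell+1}.$$
For every $\ell\ge1$, it follows that
$$\gamma_{ij}\frac{(\ell-1)^2}{2\ell}\le\frac m2\beta_j\frac{(L-1)^2}{L+1}=\frac m2\beta_i\frac{(L-1)^2}{L(L+1)}.$$
The last fraction increases with $L\ge1$. By (5), we have $\sum_{i<j}\beta_i\le1/m-\beta_j$, and hence $L\le(1/m-\beta_j)/\beta_j$. Summing over $i<j$ yields
$$e_j\le\tfrac12(1-2m\beta_j)^2\le\tfrac12(1-4\beta_j)^2\qquad(j\ge2), \tag{11}$$
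where the second inequality uses $\beta_j\le1/(2m)$. Also $e_1=0$.

*Step 2: the bound on $r_j$.* Rescale so that $\lambda_j=1$, and drop the index $j$. We claim that
$$\chi:=\mathbb E_\nu[(1-b)(1-4b)]\ge\frac{(1-2\beta)^2}{1+\beta}. \tag{12}$$
Since $m\ge2$, the function $(1+\tau^2)W$ is a product of factors $(1+\lambda^2\tau^2)^{-a}$ with $a\ge0$. Each nonconstant factor is the Laplace transform, in $\tau^2$, of a gamma distribution. Hence $\nu$ is a mixture of probability densities proportional to $e^{-c\tau^2/2}/(1+\tau^2)$, with $c\ge0$. The right-hand side of (12) is convex in $\beta$, so it suffices to treat one such density. By continuity, we may take $c>0$.

Let $Y>0$ have density proportional to $e^{-y-y^2/(2c)}$. We use
$$k!\operatorname{Re}(1-\mathrm i\tau)^{-k-1}=\int_0^\infty y^ke^{-y}\cos(\tau y)\,dy .$$
For $k=0,1,2$, the left-hand side equals $(1+\tau^2)^{-1}$ times $1$, $1-2b$ and $2(1-b)(1-4b)$, respectively. Integrating against $e^{-c\tau^2/2}$ and normalizing gives
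$$\mathbb EY=\mu:=1-2\beta,\qquad \mathbb EY^2=2\chi .$$
Integration by parts gives $\mathbb EY^{k+1}=c(k\,\mathbb EY^{k-1}-\mathbb EY^k)$ for $k\ge1$. The cases $k=1,2,3$ imply
$$c=\frac\chi\beta,\qquad \kappa:=\frac{\mathbb EY^3}{\mathbb EY^2}=\frac{\mu-\chi}\beta,\qquad \frac{\mathbb EY^4}{\mathbb EY^2}=c(3-\kappa).$$
The Cauchy–Schwarz inequality gives $\kappa^2\le c(3-\kappa)$, that is, $(\mu-\chi)\mu\le3\beta\chi$. This is (12).

By (6) and $m\ge2$, we have $r\le2\beta+2\beta^2-4\mathbb E_\nu b^2=(1-\beta)(1-2\beta)-\chi$. Substituting (12), we obtain
$$(1+\beta)(\omega-4r)\ge1-8\beta+19\beta^2-8\beta^3=\frac1{16}+(1-4\beta)^2\Big(\frac{15}{16}-\frac\beta2\Big). \tag{13}$$

*Step 3: conclusion.* We have $\beta_1\le\frac12$. For $j\ge2$, we have $\beta_j\le\frac14$ and thus $\frac{15}{16}-\frac{\beta_j}2\ge\frac{1+\beta_j}2$. By (11) and (13), every coefficient in (9) is at least $\frac1{16(1+\beta_j)}\ge\frac1{24}$.

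The map $g$ commutes with permutations, so this bound holds throughout the open positive orthant. Integrating along segments shows that $\tilde g(s)=g(s)-s/24$ is monotone there. By continuity, it is monotone on all nonzero nonnegative vectors.

The entries of $\tilde g$ are nonnegative because $\omega_i\ge\frac12$. Applying monotonicity to $s$ and a transposition of $s$ shows that they are ordered like those of $s$. They are therefore the ordered singular values of $\tilde G(H)=G(H)-H/24$.

Let $s'$ be the singular values of $S$. Applying von Neumann's inequality $\langle X,Y\rangle\le\sum_is_i(X)s_i(Y)$ to the two cross terms gives
$$\langle\tilde G(H)-\tilde G(S),H-S\rangle\ge\langle\tilde g(s)-\tilde g(s'),s-s'\rangle\ge0. \qquad ∎$$

**Theorem 1.** *Let Assumption 1 hold and $m\ge2$. There is exactly one rest point $\theta^\circ$. Under (3), Algorithm 1 converges to it almost surely from every initial point. With the constant parameters $\eta=T^{-2/3}$ and $\delta=T^{-1/6}$, it satisfies*
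$$\frac1T\sum_{t=1}^T\mathbb E\min\{1,\|\theta_t-\theta^\circ\|^2\}=\mathcal O(T^{-1/3}),$$
*where the constant depends on the problem, $m$ and $\theta_1$.*

*Proof.* By Lemma 2, the map $\theta\mapsto\mathcal L^*G(H(\theta))$ is strongly monotone on $\mathbb R^d$. It is also continuous, so it has a unique zero $\theta^\circ$. By (4), this is the unique rest point.

Put $V_t=\|\theta_t-\theta^\circ\|^2$. For small $\delta_t$, Lemma 2, (4) and (8) give
$$\langle\mathbb E[\hat g_t\mid\theta_t],\theta_t-\theta^\circ\rangle\ge\frac{c_1V_t-c_2\delta_t\sqrt{V_t}}{J(\theta_t)},$$
where the $c_i$ denote positive constants. Using Young's inequality and $J^*\le J(\theta_t)\le c_3(1+V_t)$, we obtain
$$\mathbb E[V_{t+1}\mid\theta_t]\le V_t-c_4\eta_t\min\{1,V_t\}+c_5\eta_t\delta_t^2+d^2\eta_t^2/\delta_t^2. \tag{14}$$
Under (3), the last two terms are summable. The supermartingale theorem of Robbins and Siegmund (1971) then implies that, almost surely, $V_t$ converges and $\sum_t\eta_t\min\{1,V_t\}<\infty$. Hence $V_t\to0$.

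For constant parameters, summing (14) bounds the stated average by $\mathcal O(1/(\eta T)+\delta^2+\eta/\delta^2)$, which gives the rate. ∎

### 3.3 Performance analysis

Let $\Lambda_m(n)$ be the supremum of $J(\theta)/J^*$ over all problems with noise dimension $n$ satisfying Assumption 1, and over all their rest points.

**Theorem 2.** *For every $m\ge2$,*
$$\sup_n\Lambda_m(n)=1+\frac1{4m(m-1)}.$$
*For $m=1$, we have $\Lambda_1(n)=(\frac18+o(1))\log n$ as $n\to\infty$. Moreover, there are problems with $m=1$ on which Algorithm 1, from every initial point, almost surely satisfies*
$$\liminf_{t\to\infty}J(\theta_t)/J^*\ge(\tfrac18-o(1))\log n.$$

*Proof. Upper bounds.* Let $H$ correspond to a rest point and $H^*$ to the minimizer of $J$. Since $\mathcal L^*G(H)=0$,
$$\sum_i\lambda_i\omega_i=\langle G(H),H\rangle=\langle G(H),H^*\rangle\le\Big(J^*\sum_i\lambda_i\omega_i^2\Big)^{1/2}.$$
It follows that
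$$\frac J{J^*}\le\frac{(\sum_i\lambda_i)(\sum_i\lambda_i\omega_i^2)}{(\sum_i\lambda_i\omega_i)^2}\le\frac{(1+\omega_1)^2}{4\omega_1}, \tag{15}$$
where the last step is Kantorovich's inequality for numbers in $[\omega_1,1]$. This use of it follows the classical analysis of misweighted least squares (Bloomfield and Watson, 1975). For $m\ge2$, (5) gives $\omega_1\ge1-1/m$, which proves the upper bound.

For $m=1$, normalize $\lambda_1=1$ and put $\epsilon=(\sum_{i\ge2}\lambda_i^2)^{1/2}$. We have
$$\max\{0,1-\epsilon\tau\}\le\prod_{i\ge2}(1+\tau^2\lambda_i^2)^{-1/2}\le\min\{1,1/(\epsilon\tau)\}. \tag{16}$$
Thus $|\int W-\operatorname{arsinh}(1/\epsilon)|\le1$ and $1-\epsilon\le\int W/(1+\tau^2)\le1$. For $\epsilon\le\frac12$, these bounds give
$$1/\omega_1=\log_+(1/\epsilon)+\mathcal O(1), \tag{17}$$
with an absolute constant. The estimate extends to $\epsilon>\frac12$ because, by (6), $\omega_1$ is nondecreasing in the other eigenvalues.

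If $\epsilon\ge n^{-1/2}(\log n)^{-2}$, then (15) and (17) give $J/J^*\le\frac18\log n+\mathcal O(\log\log n)$. Otherwise, we use $\sum_{i\ge2}\lambda_i\le\sqrt n\,\epsilon$ in the first inequality of (15). By (17), this yields
$$J/J^*\le(1+\sqrt n\,\epsilon)(1+\sqrt n\,\epsilon/\omega_1^2)=\mathcal O(1).$$

*Lower bounds.* Consider $n\ge3$ channels that share one gain:
$$x_1=\operatorname{diag}(1,0,\dots,0)x_0-u_0,\quad u_0=\theta x_0,\quad x_0\sim\mathcal N\Big(0,\operatorname{diag}\big(1,\tfrac\rho{n-1},\dots,\tfrac\rho{n-1}\big)\Big).$$
The cost is $\|x_1\|^2$. Choose $\rho=1-1/m$ if $m\ge2$, and $\rho=2/\log n$ if $m=1$. Then
$$J(\theta)=(1-\theta)^2+\rho\theta^2,\qquad J^*=\frac\rho{1+\rho},\qquad \frac{J(1/2)}{J^*}=\frac{(1+\rho)^2}{4\rho}.$$
It suffices to show that rest points exist and tend uniformly to $1/2$ as $n\to\infty$.

The eigenvalues of $M$ are $(1-\theta)^2$ and $n-1$ copies of $\rho\theta^2/(n-1)$. Denote their weights by $\omega'$ and $\omega''$. By (5), $\omega''\ge1-1/(n-1)$.

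The sign of $\psi(\theta)$ is that of $\omega''\rho\theta-\omega'(1-\theta)$, except in the rank-one case $m=1$, $\theta=0$, where (7) gives $\psi(0)<0$. Thus $\psi$ is negative for $\theta\le0$ and positive for $\theta\ge1$. Rest points therefore exist, lie in $(0,1)$, and satisfy
$$z:=\frac\theta{1-\theta}=\frac{\omega'}{\rho\,\omega''}\le\frac2\rho. \tag{18}$$
For large $n$, the first channel thus has the largest eigenvalue. After normalizing it to one, we have $\epsilon=\rho z^2/\sqrt{n-1}\to0$.

If $m\ge2$, then (16) and dominated convergence show that $\omega'$ tends to its rank-one value $1-1/m$. Hence $z\to1$. If $m=1$, then (17) and (18) give
$$z\,\omega''\Big(1+\frac{\mathcal O(\log\log n)-4\log z}{\log n}\Big)=1 .$$
Since $z\log(1/z)$ is bounded on $(0,1]$, this excludes $z\le\frac12$ for large $n$. Therefore $\frac12<z\le\log n$, and the same equation gives $z\to1$ uniformly.

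*The iterates for $m=1$.* Choose closed intervals $I_n$, centered at $1/2$ and shrinking to it, whose interiors contain all rest points. Fix $n$. Outside the interior of $I_n$, the function $\sqrt{J(\theta)}\,\psi(\theta)$ is continuous and has the sign of $\theta-\frac12$. By homogeneity and $\langle\nabla_1\Phi(S,S),S\rangle>0$, it has nonzero limits at $\pm\infty$. It is therefore bounded away from zero on that set.

By (8), inequality (14) then holds for large $t$ with $V_t=\operatorname{dist}(\theta_t,I_n)^2$. Hence $V_t\to0$ almost surely, which proves the last claim. ∎

The improvement comes from pooling costs *before* the comparison. Averaging repeated single-rollout comparisons leaves $\psi$, and hence the rest points, unchanged.

The lower bound uses a restricted controller class. The next theorem shows that a restriction is necessary for an unbounded loss.

**Theorem 3.** *Let Assumption 1 hold, let the problem be centralized, and let $m=1$. Every rest point satisfies $J(\theta)\le\frac32J^*$.*

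*Proof.* Rescale so that $s_1=1$, and write $a=\omega_1$ and $s=s_2>0$. If $a\ge\frac13$, then (15) gives $J\le\frac43J^*$. Assume that $a<\frac13$.

We first show that
$$s\le\tfrac{25}4a^2. \tag{19}$$
By (6), setting $\lambda_3,\lambda_4,\dots$ to zero can only decrease $a$. Substitute $\tau=\tan\vartheta$ and put $\Delta=(\cos^2\vartheta+s^4\sin^2\vartheta)^{1/2}$. With all integrals over $[0,\pi/2]$,
$$a\ge\frac{\int\cos^2\vartheta/\Delta}{\int1/\Delta}\ge\frac1{(\int\Delta)(\int1/\Delta)},$$
where the second inequality is from Cauchy–Schwarz. Jensen's inequality and $s\le1$ give $\int\Delta\le\frac\pi2\sqrt{(1+s^2)/2}$. Gauss's arithmetic–geometric mean formula gives
$$\int\frac1\Delta=\frac\pi{2\operatorname{AGM}(1,s^2)}\le\frac\pi{2\sqrt{s(1+s^2)/2}}.$$
Thus $a\ge4\sqrt s/\pi^2\ge\frac25\sqrt s$, which is (19).

Next, put $G=G(H)$ and $D=H-H^*=P_{12}\Theta P_{21}$, where $\Theta$ is block lower triangular. Optimality of $H^*$ and the rest condition imply
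$$J-J^*=\|D\|^2=\langle H-\tfrac32G,D\rangle. \tag{20}$$
Since the problem is centralized, $Z=P_{12}^\top GP_{21}^\top$ is orthogonal to every block lower triangular matrix. Therefore $Z^\top\Theta$ is strictly block lower triangular, and
$$\operatorname{tr}\big[(G^\top D)^2\big]=\operatorname{tr}\big[(Z^\top\Theta)^2\big]=0 .$$
This trace device is classical in the theory of triangular truncation (Gohberg and Krein, 1970).

In the singular bases of $H$, the identity reads $\sum_{i,j}g_ig_jD_{ij}D_{ji}=0$, where $g_1=a$ and $0\le g_i\le s$ for $i\ge2$. With $q=\max\{s/a,s^2/a^2\}$, it gives $D_{11}^2\le q\sum_{i\ne j}D_{ij}^2$. Hence
$$\|D\|^2\ge(1+1/q)D_{11}^2+\sum_{i\ge2}D_{ii}^2 .$$
The right-hand side of (20) is $\sum_is_i(1-\frac32\omega_i)D_{ii}$. Applying the weighted Cauchy–Schwarz inequality, we obtain
$$\|D\|^2\le\frac q{1+q}\Big(1-\frac{3a}2\Big)^2+\frac14\sum_{i\ge2}\lambda_i, \tag{21}$$
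where we used $\frac12\le\omega_i\le1$ for $i\ge2$, which follows from (5).

Put $p=3a/2\in(0,1)$. By (19), $s/a\le25p/6$. Since $q/(1+q)\le\sqrt q/2$, the first term of (21) is at most
$$\frac{(1-p)^2}2\max\Big\{\sqrt{\frac{25p}6},\frac{25p}6\Big\}\le\max\Big\{\frac8{5\sqrt{30}},\frac{25}{81}\Big\}<\frac13,$$
where the two maxima are attained at $p=\frac15$ and $p=\frac13$. Thus $J-J^*\le J/3$, as claimed. ∎

## 4. Example

Consider the scalar one-step system
$$x_1=Ax_0+Bu_0+w_0,\qquad u_0=Kx_0,$$
with cost $Ru_0^2+x_1^2$, where $AB\ne0$ and $R>0$. Let $x_0\sim\mathcal N(0,\sigma_0^2)$ and $w_0\sim\mathcal N(0,\sigma^2)$ be independent, with $\sigma_0,\sigma>0$. This problem is centralized. With $A_K=A+BK$,
$$M=\begin{pmatrix}\sigma_0^2(RK^2+A_K^2)&\sigma_0\sigma A_K\\ \sigma_0\sigma A_K&\sigma^2\end{pmatrix}.$$
By (4), $\psi(K)$ has the sign of $\operatorname{tr}(\Omega M')$, where the prime denotes the derivative in $K$.

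At the Riccati gain $K^*=-AB/(R+B^2)$, the diagonal of $M'$ vanishes and $A_{K^*}=AR/(R+B^2)\neq0$. The eigenvalues of $M$ are distinct, and the larger one has the smaller weight. Hence $\Omega=c_0I-c_1M$ with $c_1>0$, and
$$\operatorname{tr}(\Omega M')=-2c_1\sigma_0^2\sigma^2\frac{ABR}{R+B^2}\ne0 .$$
The Riccati gain is therefore not a rest point, for any $m$ and any positive noise level. At $K^*$, the mean update moves toward weaker feedback.

For $m=2$, the limit is explicit. Here $qW\equiv1$ in (10), so (5) gives $\Omega=I-M/(2J)$. The rest condition becomes $JJ'+(\det M)'=0$. For $A=B=R=1$ and $\sigma=\sigma_0$, this is
$$4K^3+6K^2+7K+2=0 .$$
By Theorem 1, Algorithm 1 converges almost surely to $K^\circ\approx-0.377$, whereas $K^*=-0.5$. The gap does not shrink as the common noise level tends to zero.

## 5. Conclusions

Comparisons of independent rollouts solve an LQG problem with a distorted noise covariance. With two rollouts on each side, the comparison-based method converges globally and loses at most $12.5\%$ in expected cost. This bound is sharp and holds for every horizon and dimension. With one rollout, the worst-case loss grows logarithmically with the noise dimension, although it remains bounded in centralized control.

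We have not proved convergence for general problems with $m=1$, and we do not claim that the constant $3/2$ is optimal. Nonzero initial means are outside the model. So is a static gain reused over many steps, as in the simulation of Wang et al. (2025), because its closed-loop map is not affine in the gain.
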